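# Random Persistence Diagrams Do Not Determine Knot Type – A Limit for Kernel Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal kernel on persistence diagrams can detect any difference between two distributions of diagrams. We show that it need not detect a difference between the sampled shapes, and neither does any other method based on the diagrams. For any two knot types, we construct smooth closed curves of these types in $\mathbb{R}^3$ with the following property. For every $n$, the Čech and Vietoris–Rips diagrams of $n$ independent, uniform, noise-free points have exactly the same joint distribution on both curves, in all degrees and over every field. The same holds for any two link types with equally many components, so the number of components is the only link invariant that these distributions determine. We also obtain a knotted and an unknotted 2-sphere in $\mathbb{R}^4$ with this property. Finally, every closed connected manifold of dimension at least two has continuous families of such embeddings, with uncountably many congruence classes, in a Euclidean space of sufficiently high dimension.

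## 1 Introduction

A common way to compare two shapes in topological data analysis is to draw point clouds from each, compute one persistence diagram per cloud, and compare the two collections of diagrams. Information can be lost at two stages: when a cloud is replaced by its diagram, and when a distribution of diagrams is replaced by a summary such as a mean.

Kwitt, Huber, Niethammer, Lin and Bauer [17] remove the second loss. They prove that the exponential of the persistence scale-space kernel [21] is universal on diagrams of bounded size and range. The associated two-sample test [12] is therefore sensitive to every difference in distribution. In their experiment with a torus and a sphere, equality of the two distributions is informally identified with the hypothesis that the clouds come from one object.

It is natural to ask whether this identification can be made a theorem. Some allowances are clearly appropriate: shapes should be compared up to congruence, and the test may use all homological degrees and all cloud sizes. With distance matrices in place of diagrams, the answer is then yes, by Gromov's reconstruction theorem [13].

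**Contribution.** We show that for diagrams the answer is no, even if one only wants to recover the isotopy class of a smooth curve. We construct shapes that we call *twins*. For every sample size, uniform noise-free samples from twins have identically distributed Čech and Vietoris–Rips diagrams with respect to the Euclidean distance. In fact, the samples can be coupled so that their filtrations have the same filtered homotopy type.

- Two tame link types in $\mathbb{R}^3$ are realized by smooth twins if and only if they have the same number of components (Theorem 1). In particular, there are a trefoil and an unknot that no procedure based on these diagrams separates better than a coin toss, however much data it receives.
- For $m\ge2$, any two spun knots are realized by twin $m$-spheres in $\mathbb{R}^{m+2}$ (Theorem 2).
- Every closed connected manifold of dimension at least two has, for every $k$, a $k$-parameter family of twin embeddings into some $\mathbb{R}^d$, each congruent to at most countably many of the others. For orientable surfaces and $k=1$, one can take $d=5$ (Theorem 3).

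All of these shapes have codimension at least two.

**Related work.** The distribution of the diagram of an $n$-point sample was introduced as an invariant of metric measure spaces by Blumberg et al. [5]. Gómez and Mémoli [11] study these distributions and their supports, under the names persistence measures and persistence sets. They show that these invariants can separate spaces whose own diagrams coincide. Solomon et al. [22] prove that a finite metric space is determined by the diagrams of its subsets of suitable sizes, provided that each diagram is labeled by its subset. Such labels are absent in a two-sample test.

The earlier negative results that we know concern a single cloud, a single sample size, or a limit. Different point clouds can share a diagram [20, 3]. Mémoli and Needham [19], adapting an example of Mallows and Clark [18], construct non-congruent plane curves with the same distribution of pairwise distances. This amounts to equality of the diagram distributions for $n=2$. Vishwanath et al. [23] give families of densities whose normalized Betti numbers have the same thermodynamic limit. We obtain exact equality of the full distributions for all $n$ at once, and we are not aware of an earlier non-congruent example of this kind.

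Persistent homology has also been used empirically to study knotting in random polygons and proteins [7, 4, 16]. Those findings concern particular ensembles of curves. Theorem 1 shows that no such method based only on the diagrams of independent uniform samples can work for all smooth curves.

Two ingredients of our proof have precedents. Arranging for two shapes to become congruent when one part is deleted is in the spirit of [18]. The collapse in Proposition 1 is an elementary case of the decomposition results of Chachólski et al. [8, Corollary 7.6], which extend work of Adamaszek et al. [1]. Our observation is that the two mechanisms can be made to cover complementary events.

**Organization.** Section 2 fixes notation. Section 3 gives a criterion for two measures to be twins and adapts it to submanifolds. Section 4 contains the constructions, and Section 5 discusses their scope.

## 2 Background

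We refer to [10] for persistent homology. Throughout, *smooth* means $C^\infty$, and congruences may reverse orientation.

**Filtrations.** Let $v=(v_1,\dots,v_n)$ be a tuple of points in $\mathbb{R}^d$. For a nonempty $\sigma\subseteq\{1,\dots,n\}$, let $\operatorname{diam}\sigma$ be the diameter of $\{v_i:i\in\sigma\}$. Let $\operatorname{rad}\sigma$ be the radius of the smallest ball that encloses this set. The center of that ball lies in the convex hull of the set. The sublevel sets of $\operatorname{diam}$ form the *Vietoris–Rips filtration* of $v$, and those of $\operatorname{rad}$ form the *Čech filtration*. The latter has the same persistent homology as the Delaunay (alpha) filtration and as the distance function to the points.

**Random persistence diagrams.** Fix an arbitrary coefficient field. We write $\operatorname{Dgm}(v)$ for the list of the persistence diagrams of both filtrations in all degrees. As usual, intervals of length zero are discarded. By stability [9], each diagram depends continuously on $v$. For a Borel probability measure $\mu$ on $\mathbb{R}^d$, let $P_n(\mu)$ be the distribution of $\operatorname{Dgm}(V)$, where $V\sim\mu^{\otimes n}$. Finite sets and closed submanifolds always carry their normalized counting or volume measure.

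**Twins.** We call two filtrations $(K_t)$ and $(K'_t)$ on the same vertex set *equivalent* if they have a common subfiltration $(L_t)$ such that the inclusions

$$K_t\hookleftarrow L_t\hookrightarrow K'_t$$

are homotopy equivalences for all $t$. Equivalent filtrations have isomorphic persistent homology.

Two measures $\mu$ and $\nu$ are *twins* if, for every $n$, there is a coupling of $V\sim\mu^{\otimes n}$ and $V'\sim\nu^{\otimes n}$ under which, almost surely, the two Čech filtrations are equivalent and the two Vietoris–Rips filtrations are equivalent. Twins satisfy

$$P_n(\mu)=P_n(\nu)\quad\text{for all } n \text{ and every coefficient field.}\tag{1}$$

## 3 A criterion for twins

The idea is to move one end of a shape by an isometry that fixes the middle. If a sample contains a point of a designated central region, that point screens the two ends from each other, and the move does not affect persistence. If the sample misses the central region, a symmetry of the rest of the shape hides the move.

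**Proposition 1.** *Let $\mu$ be a probability measure concentrated on the union of disjoint Borel sets $A,E,B\subseteq\mathbb{R}^d$, and let $C\subseteq E$ be Borel. Let $\rho$ be an isometry of $\mathbb{R}^d$ that fixes $E$ pointwise. Define $f$ to be the identity on $A\cup E$ and $\rho$ on $B$. Assume the following.*

*(i) There is a convex set $W\supseteq A\cup E\cup B\cup\rho B$ such that*

$$\|w-c\|\le\max\{\|w-a\|,\|w-b\|\}\tag{2}$$

*for all $w\in W$, $a\in A$, $b\in B\cup\rho B$ and $c\in C$.*

*(ii) There is an isometry $h$ of $\mathbb{R}^d$ with $h_*\mu_0=f_*\mu_0$, where $\mu_0$ is the restriction of $\mu$ to the complement of $C$.*

*Then $\mu$ and $f_*\mu$ are twins.*

*Proof.* First, let $v$ be a tuple in $A\cup E\cup B$ with $v_l\in C$ for some $l$. We show that $v$ and $f(v)$ have equivalent filtrations. Call a simplex $\sigma$ *mixed* if it contains indices $i,j$ with $v_i\in A$ and $v_j\in B$.

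Let $\sigma$ be mixed. Applying Eq. (2) with $w$ ranging over the points of $\sigma$ gives $\operatorname{diam}(\sigma\cup\{l\})=\operatorname{diam}\sigma$. The center of the smallest enclosing ball of $\sigma$ lies in $W$, and applying Eq. (2) to it gives $\operatorname{rad}(\sigma\cup\{l\})=\operatorname{rad}\sigma$.

Now let $K_t$ be a complex of either filtration. Its mixed simplices split into pairs $\{\sigma,\sigma\cup\{l\}\}$ with $l\notin\sigma$. Remove these pairs in order of decreasing $|\sigma|$. Every proper coface of $\sigma$ other than $\sigma\cup\{l\}$ is mixed and belongs to an earlier pair. Hence each removal is an elementary collapse, and $K_t$ collapses onto the subcomplex $L_t$ of its non-mixed simplices.

Since Eq. (2) also holds for $b\in\rho B$, the same argument applies to $f(v)$, with the same index sets declared mixed. On the points of a non-mixed simplex, $f$ agrees with the identity or with $\rho$, so it preserves the filtration value. Thus $v$ and $f(v)$ give the same subfiltration $(L_t)$, and their filtrations are equivalent.

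For $V\sim\mu^{\otimes n}$, set

$$V'=\begin{cases}f(V)&\text{if some }V_l\text{ lies in }C,\\ h(V)&\text{otherwise.}\end{cases}$$

In the first case the filtrations of $V$ and $V'$ are equivalent, and in the second they are equal. By (ii), the distribution of $V'$ is

$$\big[(f_*\mu)^{\otimes n}-(f_*\mu_0)^{\otimes n}\big]+(h_*\mu_0)^{\otimes n}=(f_*\mu)^{\otimes n}.\qquad\square$$

**Five points in the plane.** In $\mathbb{C}$, let $a=3e^{i\pi/3}$, $c=1$ and $B=\{\zeta:\zeta^3=i\varepsilon^3\}$. For small $\varepsilon>0$, the sets $\{a,c\}\cup B$ and $\{a,c\}\cup\overline B$ are non-congruent twins.

To see this, take $A=\{a\}$, $E=C=\{c\}$ and $\rho(\zeta)=\bar\zeta$. The isometry $h(\zeta)=e^{2\pi i/3}\bar\zeta$ fixes $a$ and maps $B$ to $\overline B$, which gives (ii).

For (i), let $w$ lie in the triangle with vertices $0,a,c$. If $\operatorname{Re}w>1/2$, then $|w-c|<|w|$. Otherwise $|w|\le1$, and so $|w-c|\le\sqrt2<2\le|w-a|$. Thus Eq. (2) holds strictly on the triangle when $b=0$. By compactness, it holds on the $\varepsilon$-neighborhood $W$ of the triangle for all $|b|=\varepsilon$, once $\varepsilon$ is small.

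A congruence between the two sets would match the small triangles. It would therefore fix $0$, then $c$ and $a$, and so be the identity. But $B\ne\overline B$.

**Submanifolds.** We next show that condition (i) can be arranged by an isotopy. Use coordinates $(x,y,z)\in\mathbb{R}\times\mathbb{R}^p\times\mathbb{R}^q$. For a set $M$ and $U\subseteq\mathbb{R}^p$, let $M|_U$ be the part of $M$ *over* $U$, that is, the set of its points with $y\in U$. We let $O(p)$ act on the coordinate $y$ alone.

Let $M$ be a closed smooth submanifold, and let $Z_-,Z_+\subset\mathbb{R}^p$ be disjoint compact sets such that

$$z=0\ \text{ at every point of }M\text{ with }y\notin Z_-\cup Z_+.\tag{3}$$

For $g\in O(q)$, define $M^g$ by replacing $z$ with $gz$ over $Z_+$. Over the complement of $Z_+$, this set agrees with $M$. Over the complement of $Z_-$, it agrees with the image of $M$ under $(x,y,z)\mapsto(x,y,gz)$. These two open sets cover $\mathbb{R}^p$, so $M^g$ is a smooth submanifold.

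Fix an open set $U\supseteq Z_-\cup Z_+$. We call $g$ *admissible* if some $\tau\in O(p)$ preserves each of $Z_-$, $Z_+$ and $U$, and satisfies

$$\tau(M|_U)=M^g|_U.\tag{4}$$

**Proposition 2.** *There are $\varepsilon>0$ and a smooth function $\psi$ supported in $U$ such that, for*

$$\Theta(x,y,z)=(\varepsilon x+\psi(y),\ \varepsilon y,\ \varepsilon z),$$

*the submanifolds $\Theta(M)$ and $\Theta(M^g)$ are twins for every admissible $g$. They are also isometric as Riemannian manifolds. The diffeomorphism $\Theta$ is isotopic to the identity. It depends only on $Z_\pm$, $U$ and the radius of a ball about the origin that contains $M$.*

*Proof.* Choose $\delta>0$ so that the closed $\delta$-neighborhoods of $Z_-$ and $Z_+$ are disjoint and lie in $U$. Take a smooth function supported in these neighborhoods that equals $\pm4$ on $Z_\pm$. Let $\psi$ be its average over the compact group of all elements of $O(p)$ that preserve both $Z_-$ and $Z_+$. Choose $\varepsilon$ so that $\varepsilon M$ lies in the open unit ball. Moving $(\varepsilon,\psi)$ linearly to $(1,0)$ gives an isotopy from $\Theta$ to the identity.

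We apply Proposition 1 to $X=\Theta(M)$, with

$$A=\Theta(M|_{Z_-}),\qquad B=\Theta(M|_{Z_+}),\qquad E=X\setminus(A\cup B),\qquad C=X\setminus\Theta(M|_U),$$

and $\rho(x,y,z)=(x,y,gz)$. By Eq. (3), $\rho$ fixes $E$ pointwise. Since $\rho$ commutes with $\Theta$, the map $f$ is a bijection from $X$ to $\Theta(M^g)$. Near each point of $X$ it agrees with the identity or with $\rho$. It is therefore a Riemannian isometry, and it carries the uniform measure to the uniform measure.

For (i), let $W$ be the cylinder $\|y\|^2+\|z\|^2\le1$. We have $x<-3$ on $A$, $x>3$ on $B\cup\rho B$, and $|x|<1$ on $C$. If $w\in W$ has $x_w\ge x_c$, then

$$\|w-c\|^2\le(x_w-x_c)^2+4\le(x_w-x_c+2)^2\le(x_w-x_a)^2\le\|w-a\|^2.$$

If $x_w\le x_c$, the same estimate gives $\|w-c\|\le\|w-b\|$.

For (ii), take $h=\tau$. It commutes with $\Theta$ because $\psi$ is invariant. By Eq. (4), both $h$ and $f$ map $X\setminus C$ onto $\Theta(M^g|_U)$. Both preserve volume, so $h_*\mu_0=f_*\mu_0$. $\square$

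**Remark.** Outside the part over $U$, the manifold $M$ must lie in $\{z=0\}$ but needs no symmetry. This is the freedom that lets us prescribe knot types.

## 4 Constructions

### 4.1 Knots and links

**Theorem 1.** *Let $\mathcal{L}_0$ and $\mathcal{L}_1$ be tame link types with the same number of components. Then there are smooth links $X_0,X_1\subset\mathbb{R}^3$ of types $\mathcal{L}_0,\mathcal{L}_1$ that are twins. Conversely, smooth links that satisfy Eq. (1) have the same number of components.*

We take $p=q=1$ and $g=-1$, so that passing from $M$ to $M^g$ changes some crossings of a diagram in the $(x,y)$-plane. To satisfy Eq. (4), we add a reflected copy of a thin horizontal band around each crossing. The next lemma shows that these copies can be connected up without affecting the link type.

By a *long link* we mean a smooth, properly embedded 1-manifold in $\mathbb{R}^3$ that agrees with the $y$-axis outside a compact subset of the slab $1<y<2$. Its type is that of the link obtained by joining its two ends with a distant arc in the plane $z=0$.

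**Lemma 1.** *There are long links $T$ and $S$, disjoint compact sets $I_-,I_+$, and an open set $J$ with $I_-\cup I_+\subseteq J\subseteq(1,2)$, such that the following hold. Here $*$ denotes the substitution $z\mapsto-z$ over $I_+$.*

*(a) On both $T$ and $S$, we have $z=0$ wherever $y\notin I_-\cup I_+$.*

*(b) $T|_J=S|_J$.*

*(c) $T$ has type $\mathcal{L}_0$, and $T^*$ has type $\mathcal{L}_1$.*

*(d) Both $S$ and $S^*$ can be moved to the $y$-axis by isotopies with compact support in the slab $1<y<2$.*

*Proof.* We first find diagrams of the two links with the same underlying plane curves, by a standard argument. Every link is the closure of a string link, with one strand per component [14]. Let $D_i$ be a diagram of such a string link for $\mathcal{L}_i$. Change its crossings so that, when the strands are traversed one after another, each crossing is first met as an overpass. The resulting diagram $D_i^\circ$ represents the trivial string link. The closures of the stacked diagrams $D_0D_1^\circ$ and $D_0^\circ D_1$ thus represent $\mathcal{L}_0$ and $\mathcal{L}_1$, and they differ only by crossing changes. Cutting an edge of the outer region turns them into diagrams of long links.

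After a planar isotopy, the crossings have distinct heights $y_1<\dots<y_r$ in $(1,2)$, and all branches are transverse to the lines $y=y_j$. Choose disjoint closed intervals $J_j\subset(1,2)$ centered at the $y_j$. If these are short enough, the diagram over $J_j$ consists of $N_j$ graphs of functions of $y$, with exactly one crossing between two adjacent graphs. The number $N_j$ is odd, since the long component contributes an odd number of graphs and each closed component an even number.

Choose a smaller closed interval $I_j$ centered at $y_j$. Lift the diagram to $\mathbb{R}^3$ by setting $z=0$, except on one of the two crossing graphs in each band. On that graph, let $z$ be a bump function of $y$ supported in $I_j$, with the sign at $y_j$ prescribed by the diagram of $\mathcal{L}_0$. This defines $T$. Let $I_+$ be the union of those $I_j$ at which the two diagrams differ, and let $I_-$ be the union of the others. Let $J$ be the union of the interiors of the $J_j$. Then (c) holds.

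To build $S$, keep the arcs of $T$ over the intervals $J_j$ and discard everything else. In band $j$, number the upper endpoints $1,\dots,N_j$ from left to right, and likewise the lower ones. In the plane $z=0$, add

- small caps just above the band, joining the upper endpoints $(1,2),(3,4),\dots,(N_j-2,N_j-1)$;
- small cups just below the band, joining the lower endpoints $(2,3),(4,5),\dots,(N_j-1,N_j)$.

Without the crossing, this would be a single zigzag arc from lower endpoint $1$ to upper endpoint $N_j$. The crossing involves two adjacent positions $i$ and $i+1$. These are joined by a cap if $i$ is odd, and by a cup if $i$ is even. Hence the crossing is a curl, which a first Reidemeister move removes whatever its sign.

Finally, join the free upper end of each band to the free lower end of the next, and join the first and last ends to the $y$-axis. Use disjoint arcs in $z=0$ outside the bands, and make all junctions smooth. The resulting curve $S$ satisfies (a) and (b). The diagrams of $S$ and $S^*$ are simple arcs with curls, which gives (d). $\square$

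*Proof of Theorem 1.* Let $\tau$ be the reflection $y\mapsto-y$, and set

$$M=T|_{[0,3]}\ \cup\ \tau\big(S^*|_{[0,3]}\big)\ \cup\ \gamma.$$

Here $\gamma$ is an arc in $z=0$ that joins the two free ends smoothly and whose part over $(-3,3)$ is the segment $x=-R$. We take $R$ so large that this segment lies to the left of $T$, of $S$, and of the supports of the isotopies in (d).

Let $Z_\pm=I_\pm\cup(-I_\pm)$ and $U=J\cup(-J)$. Then Eq. (3) holds by (a), and for $g=-1$ we have

$$M^g=T^*|_{[0,3]}\ \cup\ \tau\big(S|_{[0,3]}\big)\ \cup\ \gamma.$$

By (c) and (d), the links $M$ and $M^g$ have types $\mathcal{L}_0$ and $\mathcal{L}_1$. By (b),

$$\tau(M|_U)=\tau(T|_J)\cup S^*|_J\cup\gamma|_U=\tau(S|_J)\cup T^*|_J\cup\gamma|_U=M^g|_U.$$

So $g$ is admissible. Proposition 2 yields twins $X_0=\Theta(M)$ and $X_1=\Theta(M^g)$ of the required types.

For the converse, a growing sample from a smooth link $X$ converges to $X$ in Hausdorff distance almost surely. By stability [9], its degree-0 Čech diagram converges in bottleneck distance to that of the distance function to $X$. This limit is thus determined by the distributions $P_n$, and it has one interval for each component of $X$. $\square$

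**Trefoil vs. unknot.** Consider a possibly randomized procedure that repeatedly chooses a size $n$, based on what it has seen so far, and receives $\operatorname{Dgm}(V)$ for a fresh uniform sample $V$ of that size. We call it *diagram-based*.

**Corollary 1.** *There are a smooth unknot $X_0$ and a smooth trefoil $X_1$ in $\mathbb{R}^3$ on which every diagram-based procedure has the same output distribution. In particular:*

1. *Every diagram-based two-sample test rejects on $(X_0,X_1)$ with the same probability as on $(X_0,X_0)$.*
2. *Every diagram-based rule for deciding knottedness fails with probability at least $1/2$ on one of the two curves.*

*Proof.* Take twins from Theorem 1. By Eq. (1), the conditional distribution of each response, given the past, is the same for both curves. By induction, so is the distribution of the whole sequence of requests and responses. $\square$

The first statement covers the test of [17] at every scale, as well as the corresponding test for any other kernel. By contrast, a single large point cloud separates the two curves with probability tending to one, even if it is known only up to congruence. Indeed, non-congruent compact sets have positive Hausdorff distance modulo isometries, and the cloud converges to its curve.

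### 4.2 Surfaces and higher dimensions

**Knotted spheres.** Let $m\ge2$. For a long knot $T$, set

$$\widehat T=\{(x,y,z)\in\mathbb{R}\times\mathbb{R}^m\times\mathbb{R}:(x,\|y\|,z)\in T\}.$$

This submanifold agrees with the $m$-plane $x=z=0$ except over $1<\|y\|<2$. Replacing a large flat disc of an unknotted $m$-sphere by the corresponding part of $\widehat T$ gives the *spun knot* of $T$ in $\mathbb{R}^{m+2}$. Its complement has the same fundamental group as the complement of the original knot [2, 6].

**Theorem 2.** *For $m\ge2$ and any two tame knots, there are twin smooth $m$-spheres in $\mathbb{R}^{m+2}$ that are isotopic to their spun knots. In particular, there is an unknotted 2-sphere in $\mathbb{R}^4$ with a knotted twin.*

*Proof.* Take $T$ and $S$ from Lemma 1, let $R$ be as before, and set $p=m$, $q=1$. Start with the boundary of a smooth convex body in the hyperplane $z=0$ whose part over $\|y\|\le6$ consists of the two discs $x=0$ and $x=-R$. Fix $e\in\mathbb{R}^m$ with $\|e\|=3$. In the disc $x=0$, insert a translate of $\widehat T$ over $\|y-e\|\le2$ and a translate of $\widehat{S^*}$ over $\|y+e\|\le2$. Call the result $M$.

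Let $Z_\pm$ be the set of $y$ for which $\|y-e\|$ or $\|y+e\|$ lies in $I_\pm$, and define $U$ in the same way from $J$. Eq. (3) holds by Lemma 1(a). For $g=-1$, the sphere $M^g$ carries $\widehat{T^*}$ at $e$ and $\widehat S$ at $-e$. The map $\tau y=-y$ exchanges the two centers, so Lemma 1(b) gives Eq. (4).

Spinning the isotopies of Lemma 1(d) flattens the insertion at $-e$ in both spheres. Hence $M$ and $M^g$ are isotopic to the spun knots of $T$ and $T^*$, and Proposition 2 completes the proof. $\square$

**Continuous families.** For $q\ge2$, we can use rotations in place of the reflection $g=-1$. Let $\mathbb{T}^k\subset\mathbb{C}^k$ be the torus, acting on $\mathbb{C}^k$ by coordinatewise multiplication. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb{C}^k$.

**Theorem 3.** *Let $\Sigma$ be a closed connected smooth manifold of dimension $m\ge2$, and let $k\ge1$. For some $d$, there is a smooth family of embeddings of $\Sigma$ into $\mathbb{R}^d$, indexed by $\theta\in\mathbb{T}^k$, whose images $X_\theta$ are pairwise twins. For each $\theta_0$, at most countably many $\theta$ have $X_\theta$ congruent to $X_{\theta_0}$. If $\Sigma$ is an orientable surface and $k=1$, one can take $d=5$.*

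*Proof.* We construct an embedding $\Sigma\subset H=\mathbb{R}\times\mathbb{R}^p$, an orthogonal action $\tau_\theta$ of $\mathbb{T}^k$ on $\mathbb{R}^p$, and invariant sets $Z_\pm$ and $U$ as in Section 3, such that $\Sigma|_U$ is invariant. We also construct smooth maps $\alpha,\beta:\Sigma\to\mathbb{C}^k$, supported over $Z_-$ and $Z_+$ respectively. These data will have three properties.

1. On $\Sigma|_U$, we have $\alpha\circ\tau_\theta=\alpha$ and $\beta\circ\tau_\theta=\theta\beta$.
2. Both $\alpha$ and $\beta$ attain each value $e_j$.
3. The set $\Sigma\setminus\Sigma|_U$ contains open pieces of finitely many round $m$-spheres whose centers affinely span $H$.

Let $\chi$ be a smooth bump function supported in $[-1,1]$ and equal to $1$ near $0$.

For an orientable surface and $k=1$, take $\mathbb{R}^p=\mathbb{C}$, $\tau_\theta y=\theta y$ and $U=\{|y|<5\}$. Embed $\Sigma$ in $H=\mathbb{R}^3$ so that $\Sigma|_U$ consists of the discs $x=0$ and $x=1$. Place all handles, and four spherical pieces with affinely independent centers, over $|y|>5$. Set

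$$Z_-=\{|y|\le1\},\qquad Z_+=\{2\le|y|\le4\},\qquad\alpha=\chi(|y|),\qquad\beta=\chi(|y|-3)\,y/3.$$

In the general case, take $p\ge2m+1$ large, and let $\mathbb{T}^k$ act on the first factor of $\mathbb{R}^p=\mathbb{C}^k\times\mathbb{R}^{p-2k}$. Choose pairwise disjoint closed flat $m$-discs $\Delta_j^\pm$ of radius $5$, for $1\le j\le k$, centered at fixed points of the action. Let $\Delta_j^-$ lie in the fixed subspace. Let $\Delta_j^+$ be spanned by the $j$-th complex axis and $m-2$ fixed directions. Disjointly from these discs and from each other, choose spherical caps whose sphere centers affinely span $\mathbb{R}^p$, and one further cap.

By general position, an embedding of finitely many disjoint closed discs of $\Sigma$ into $\mathbb{R}^p$ extends to an embedding of $\Sigma$ [15]. So we may embed $\Sigma$ in $\{0\}\times\mathbb{R}^p$ in such a way that it contains all the chosen discs and caps. Lift the last cap to $x=1$, using a cutoff function that vanishes on the other caps and on the discs. This gives property 3.

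Let $Z_\pm$ be the union of the concentric discs of radius $4$ in the $\Delta_j^\pm$. Let $U$ be a metric neighborhood of $Z_-\cup Z_+$ so small that $\Sigma|_U$ lies in the union of the $\Delta_j^\pm$. Write $u$ for the position relative to the center of a disc, and $u_j$ for its $j$-th complex coordinate. Set

$$\alpha=\chi(\|u\|)\,e_j\ \text{ on }\Delta_j^-,\qquad\beta=\chi(\|u\|-3)\,u_je_j/3\ \text{ on }\Delta_j^+,$$

and extend both maps by zero. Properties 1 and 2 hold in both constructions.

Now define

$$M_\theta=\{(s,\alpha(s)+\theta\beta(s)):s\in\Sigma\}\subset H\times\mathbb{C}^k.$$

For $\eta\in\mathbb{T}^k$, we have $(M_\theta)^\eta=M_{\eta\theta}$. By property 1, $\tau_\eta^{-1}$ maps $M_\theta|_U$ onto $M_{\eta\theta}|_U$. Thus every $\eta$ is admissible for every $M_\theta$. Since all $M_\theta$ lie in a common ball, Proposition 2 provides a single $\Theta$ for which the manifolds $X_\theta=\Theta(M_\theta)$ are pairwise twins. The ambient dimension is $1+p+2k$, which equals $5$ in the surface case.

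It remains to bound the congruence classes. Suppose first that an isometry fixes $H$ pointwise and maps $X_\theta$ to $X_{\theta'}$. It acts on $\mathbb{C}^k$ by a real orthogonal map $Q$. Both manifolds are graphs over $\Theta(\Sigma)$, so

$$Q(\alpha+\theta\beta)=\alpha+\theta'\beta\quad\text{on }\Sigma.$$

At a point where $\alpha=e_j$, this gives $Qe_j=e_j$. By properties 1 and 2, there is also a point where $\beta=\theta^{-1}e_j$, and there it gives $Qe_j=\theta'\theta^{-1}e_j$. Hence $\theta'=\theta$.

Now fix $\theta_0$. For each $X_\theta$ congruent to $X_{\theta_0}$, choose an isometry $\phi_\theta$ that maps $X_\theta$ to $X_{\theta_0}$. On the spherical pieces of property 3, $\Theta$ is a scaling. Their images are therefore spherical pieces common to all $X_\theta$, with centers $o_1,\dots,o_N$ that affinely span $H$. Each $\phi_\theta(o_i)$ is the center of a round $m$-sphere that contains a nonempty open subset of $X_{\theta_0}$. There are only countably many such spheres, because the open subset determines the sphere and $X_{\theta_0}$ has a countable base.

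So the tuple $(\phi_\theta(o_i))_i$ takes only countably many values. If $\theta$ and $\theta'$ give the same tuple, then $\phi_{\theta'}^{-1}\phi_\theta$ fixes $H$ pointwise and maps $X_\theta$ to $X_{\theta'}$, and hence $\theta=\theta'$. $\square$

**Relation to heat kernel signatures.** The experiments on real data in [17] use diagrams of the heat kernel signature, which is an intrinsic function on a surface. By Proposition 2, the twins in Theorems 1–3 are isometric as Riemannian manifolds. Their heat kernel signatures therefore have the same diagrams at every diffusion time, and adding these diagrams to the data does not separate them either.

## 5 Discussion

The universality theorem of [17] guarantees that different distributions of diagrams can be told apart. Our results show that this guarantee does not extend to smooth sampled shapes in general, for any kernel or any amount of data. For links the answer is complete: the distributions determine the number of components and no further invariant. Since the coupling preserves filtered homotopy type, refinements such as persistent cup products or persistent fundamental groups face the same obstruction.

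The constructions have limits. They use pieces that lie exactly in a proper subspace, so they make no claim about generic or connected real-analytic shapes, or about samples with isotropic noise. They also require codimension at least two. We do not know whether a closed surface in $\mathbb{R}^3$, as in the torus and sphere experiment of [17], can have a non-congruent twin under uniform sampling. Finally, Theorem 1 treats two link types at a time, and we leave open whether any finite collection of knot types can be realized by mutual twins in $\mathbb{R}^3$.
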